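# THE WORST-CASE NUMBER OF IMPULSIVITY ESTIMATES FOR THE POWER EXPONENTIAL DISTRIBUTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The likelihood of the univariate power exponential family is unbounded, so the impulsivity $\alpha$ is estimated by a local maximum. We determine how many candidates a sample of $N$ points can offer. When location, scale and impulsivity are all estimated, the largest possible number of local maxima with $\alpha<1$ has exact order $N\log N$. An explicit sample attains this order, and the recommended restriction $\alpha>1/N$ never removes a local maximum. When the location is fixed and all $\alpha>0$ are allowed, the largest possible number has exact order $N^{2/3}$. Both results rest on a symmetric unimodal distribution that every value of $\alpha$ fits equally well.

## BACKGROUND

### FIELD OF THE WORK

This work concerns maximum likelihood estimation for a single univariate power exponential (generalized Gaussian) density, and specifically the extent to which the estimate can fail to be unique.

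### BACKGROUND DESCRIPTION

The densities under study are

$$p(x\mid\mu,\sigma,\alpha)=\frac{\exp(-|x-\mu|^\alpha/\sigma^\alpha)}{2\sigma\,\Gamma(1+1/\alpha)},\qquad \mu\in\mathbb R,\quad \sigma,\alpha>0. \tag{1}$$

S. Basu, C. A. Micchelli and P. A. Olsen studied the estimation of $\alpha$ in U.S. Patent 6,804,648 (2004). See also their "Power exponential densities for the training and classification of acoustic feature vectors in speech recognition", *J. Comput. Graph. Statist.* 10 (2001). They use the variance in place of the scale $\sigma$, which does not affect the number of local maxima.

Theorem 1 of the patent states that the expected log-likelihood has only one local maximum when the true density belongs to (1). For a finite sample, the patent shows that the likelihood tends to infinity as $\alpha\to0$ with $\mu$ at an observation. It therefore prescribes a local maximum with $\alpha>1/N$. It also notes that each observation is a singular point in $\mu$ when $\alpha<1$, which is the range its speech mixtures prefer. This raises the question of how many estimates the prescription allows.

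Large-sample properties of the estimates were studied by M. K. Varanasi and B. Aazhang, "Parametric generalized Gaussian density estimation", *J. Acoust. Soc. Am.* 86 (1989). The closest finite-sample work known to us is S. Meignen and H. Meignen, "On the modeling of small sample distributions with generalized Gaussian density in a maximum likelihood framework", *IEEE Trans. Image Process.* 15 (2006), which gives a criterion for an estimate to exist. Uniqueness of the scatter estimate for a given shape is treated by F. Pascal, L. Bombrun, J.-Y. Tourneret and Y. Berthoumieu, *IEEE Trans. Signal Process.* 61 (2013). For counts of likelihood roots in other models, see J. A. Reeds, *Ann. Statist.* 13 (1985), on the Cauchy family, and C. Améndola, M. Drton and B. Sturmfels, arXiv:1508.06958, on Gaussian mixtures. We know of no earlier determination of the order of growth for (1).

We use two published results, stated precisely below.

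- The first is a property of the gamma function from H. Alzer and C. Berg, "Some classes of completely monotonic functions, II", *Ramanujan J.* 11 (2006). The form we need is in Remark 1.4 of C. Berg, "Integral representation of some functions related to the Gamma function", *Mediterr. J. Math.* 1 (2004).
- The second is a theorem on equal-weight quadrature from S. Gilboa and R. Peled, "Chebyshev-type quadratures for doubling weights", arXiv:1507.01505. It rests on a method of D. M. Kane, arXiv:1112.4900.

Several techniques are also borrowed. Complex zero counting was applied to a likelihood problem by Y. Polyanskiy and Y. Wu, arXiv:2008.08244. Our one-sided polynomials are those of Markov and Stieltjes (G. Szegő, *Orthogonal Polynomials*, §3.41), used in the manner of Freud's Tauberian remainder theorems. The principle that atoms of mass $1/N$ limit the degree of a quadrature formula is S. N. Bernstein's (1937). The periodic fluctuation in our example is of a kind familiar from P. Flajolet, X. Gourdon and P. Dumas, "Mellin transforms and asymptotics: harmonic sums", *Theoret. Comput. Sci.* 144 (1995).

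## SUMMARY OF THE RESULTS

A *sample* consists of real numbers $x_1,\dots,x_N$, not all equal. Ties are allowed. The letters $c,C$ denote positive absolute constants that may change from line to line, and $a\asymp b$ means $cb\le a\le Cb$. Put

$$S_\mu(\alpha)=\frac1N\sum_{i=1}^N|x_i-\mu|^\alpha,\qquad M(\alpha)=\frac1{e\,\alpha\,\Gamma(1+1/\alpha)^\alpha}.$$

For given $\mu$ and $\alpha$, the likelihood increases in $\sigma$ until $\sigma^\alpha=\alpha S_\mu(\alpha)$ and then decreases. Its local maxima therefore correspond one to one with those of the profile average log-likelihood

$$L(\mu,\alpha)=-\log2+\frac1\alpha\log\frac{M(\alpha)}{S_\mu(\alpha)}. \tag{2}$$

Theorem 1 shows that $M$ is the absolute moment function of a symmetric unimodal law. For that law the best expected log-likelihood does not depend on $\alpha$, and we call it the *flat law*.

Theorem 2 shows that, for fixed $\mu$, the largest possible number of local maxima of $L(\mu,\cdot)$ has order $N^{2/3}$. The largest number in an interval $[A,4A]$ has order $\min(\sqrt{NA},N/A)$, up to an additive $O(\log N)$.

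Theorem 3 shows that, with $\mu$ free, $L$ has at most $CN\log N$ local maxima with $\alpha<1$. The sample

$$x_l=\sum_{i\ge0}a_i\,2^{-2^i},\qquad\text{where } l-1=\sum_{i\ge0}a_i2^i,\quad a_i\in\{0,1\},\quad l=1,\dots,N, \tag{3}$$

has at least $N(\log_2N-C)$ of them.

Applying Theorem 2 at each observation would give only $O(N^{3/2})$ in Theorem 3. The sharp bound needs two further steps. Many stationary points at one location force the distances from that location to follow the flat law closely, and few observations can have this property at the same time.

## DETAILED DESCRIPTION

### Expected Log-likelihood

Let $\psi=\Gamma'/\Gamma$, let $\gamma$ be Euler's constant, and define

$$D(\alpha)=\alpha(\log M)'-\log M=\log\alpha+\psi(1+1/\alpha),$$

$$V(\alpha)=(\log M)''=\alpha^{-2}-\alpha^{-3}\psi'(1+1/\alpha).$$

Thus $D'=\alpha V$. The standard bounds

$$\frac1{2t}-\frac1{12t^2}<\psi(1+t)-\log t<\frac1{2t},\qquad \psi(1+t)>-\gamma,\qquad \psi'(1+t)>\frac1t-\frac1{2t^2},$$

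valid for $t>0$, give

$$\frac\alpha2-\frac{\alpha^2}{12}<D(\alpha)<\frac\alpha2,\qquad D(\alpha)>\log\alpha-\gamma,\qquad V(\alpha)<\frac1{2\alpha}. \tag{4}$$

**Lemma 1** (a) The function $V$ is positive on $(0,\infty)$ and extends analytically to $\operatorname{Re}z>0$, where $|V(z)|\le1/(2\operatorname{Re}z)$.

(b) There is a positive measure $m$ on $[0,1]$ such that $h(y)=\int e^{-sy}\,m(ds)$ is a probability density on $(0,\infty)$, with

$$M(\alpha)=\int_0^\infty e^{-\alpha y}h(y)\,dy,\qquad h(y)\asymp(1+y)^{-2}. \tag{5}$$

*Proof:* (a) Write $\{u\}$ for the fractional part. For $t>0$ and a positive integer $n$,

$$\int_0^n\{u\}\Big(\frac1u-\frac1{u+t}\Big)du=(n+t)\log\Big(1+\frac tn\Big)+t\log\frac nt-\sum_{j=1}^n\log\Big(1+\frac tj\Big).$$

By Gauss's product formula this tends to $\log\Gamma(1+t)+t-t\log t$. Setting $t=1/z$ and $u=1/s$ gives

$$\log M(z)=-z\int_0^\infty\frac{\{1/s\}}{s+z}\,ds,\qquad V(z)=2\int_0^\infty\frac{s\{1/s\}}{(s+z)^3}\,ds.$$

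(A similar representation appears in Berg, supra.) Hence $V$ is positive on $(0,\infty)$ and analytic in the half-plane, with $|V(z)|\le V(\operatorname{Re}z)$. Now apply (4).

(b) The result of Alzer and Berg, supra, is that $1/(x\,\Gamma(1+1/x)^x)$ is a Stieltjes transform. In other words, $M(\alpha)=a+\int_{[0,\infty)}m(ds)/(s+\alpha)$ with $a\ge0$ and $m\ge0$.

Since $\alpha M(\alpha)\to e^{\gamma-1}$ as $\alpha\to\infty$, we have $a=0$ and $h(0+)=e^{\gamma-1}$. This gives the integral in (5). The function $M$ continues analytically to $|z|>1$ and is real on $(-\infty,-1)$. By Stieltjes inversion, $m$ has no mass on $(1,\infty)$.

As $\alpha\to0$, Stirling's series gives

$$\log M=O(\alpha\log(1/\alpha)),\qquad (\log M)'=O(\log(1/\alpha)),\qquad V\sim1/(2\alpha).$$

Thus $\int h=M(0+)=1$ and $M''(\alpha)\sim1/(2\alpha)$. Karamata's Tauberian theorem yields $\int_0^yt^2h(t)\,dt\sim y/2$, and so $\int_y^{2y}t^2h(t)\,dt\sim y/2$ as $y\to\infty$. Because $h$ is positive, bounded and decreasing, the estimate in (5) follows. ∎

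From now on $Y$ has density $h$, and we write

$$T(y)=\Pr(Y\ge y)\asymp(1+y)^{-1}.$$

**Theorem 1** Let $X=\pm e^{-Y}$ with an independent fair sign. Then $X$ has a symmetric unimodal density on $[-1,1]$, and

$$\max_{\mu,\sigma}E\log p(X\mid\mu,\sigma,\alpha)=-\log2\qquad\text{for every }\alpha>0.$$

*Proof:* For $0<|x|<1$ the density of $X$ is $\frac12\int|x|^{s-1}m(ds)$. This is nonincreasing in $|x|$ because $s\le1$. Consequently $\Pr(|X-\mu|\le\rho)\le\Pr(|X|\le\rho)$ for all $\rho$, and

$$E|X-\mu|^\alpha\ge E|X|^\alpha=M(\alpha).$$

Apply (2) with $E|X-\mu|^\alpha$ in place of $S_\mu(\alpha)$. ∎

### The Likelihood Equation

Fix a sample and a location $\mu$. Let $K=\log S_\mu$, $q_i=|x_i-\mu|^\alpha/S_\mu(\alpha)$, and $\phi(q)=q\log q-q+1\ge0$, with $\phi(0)=1$. The $q_i$ have mean one. Define

$$R(\alpha)=\alpha K'-K=\frac1N\sum_iq_i\log q_i=\frac1N\sum_i\phi(q_i).$$

This function is unchanged when all distances are rescaled. It satisfies $0\le R\le\log N$ and $R'=\alpha K''\ge0$. By (2),

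$$\frac{\partial L}{\partial\alpha}=\frac{D(\alpha)-R(\alpha)}{\alpha^2}. \tag{6}$$

A solution $\alpha>0$ of $R=D$ will be called a *root at* $\mu$. This is equation (24) of the patent.

**Lemma 2** All roots at $\mu$ are less than $2N$, and at most one lies in $(0,c/N]$. If $\mu$ is an observation, all roots exceed $2/N$. The number of roots at $\mu$ is finite, so every local maximum of $L(\mu,\cdot)$ is strict.

*Proof:* At a root, (4) gives $\log\alpha-\gamma<\log N$, so $\alpha<2N$. If $\mu$ is an observation, some $q_i$ vanishes, and then $\alpha/2>D=R\ge1/N$.

Now let $\alpha\le c/N$ be a root. Then $\phi(q_i)\le NR<c/2$ for every $i$. As $q\to1$, the ratio $q\log^2q/\phi(q)$ tends to 2. For small $c$ we therefore have $q_i\log^2q_i\ge\frac32\phi(q_i)$ for all $i$, and also $5\alpha/12\le R\le1/4$. Hence

$$\alpha R'=\frac1N\sum_iq_i\log^2q_i-R^2\ge\frac54R>\frac\alpha2>\alpha D'.$$

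So $R-D$ has a positive derivative at each of its zeros in $(0,c/N]$, and it has at most one zero there.

Finally, $R-D$ is analytic and not identically zero, so it has finitely many zeros in $[c/N,2N]$. ∎

**Lemma 3** Let $\alpha_0<1$. Then $(\mu,\alpha_0)$ is a local maximum of $L$ if and only if $\mu$ is an observation and $\alpha_0$ is a local maximum of $L(\mu,\cdot)$. Every such maximum is strict.

*Proof:* On any interval free of observations, $S_\mu(\alpha_0)$ is strictly concave in $\mu$ and has no local minimum. This proves necessity.

If $\mu$ is an observation, there is a constant $B$ depending on the sample such that

$$N\big(S_{\mu+t}(\alpha)-S_\mu(\alpha)\big)\ge|t|^\alpha-B|t|>0$$

for all small $t\ne0$, uniformly for $\alpha$ near $\alpha_0$. Together with Lemma 2, this proves sufficiency and strictness. ∎

### Samples with Many Local Maxima

**Lemma 4** For the sample (3), and for every sample sufficiently close to it, $L$ has at least $N(\log_2N-C)$ local maxima with $\alpha<1$.

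*Proof:* Fix $\mu=x_k$. Let $j(l)$ be the exponent of 2 in $l-k$, with $j(k)=\infty$. The fraction of indices with $j(l)\ge j$ differs from $2^{-j}$ by at most $1/N$. Summation by parts gives, for every nondecreasing $f$ with values in $[0,1]$ and $f(\infty)=\lim f(j)$,

$$\frac1N\sum_lf(j(l))=\sum_{j\ge0}2^{-j-1}f(j)+O(1/N). \tag{7}$$

For $l\ne k$, the lowest binary digit in which $l-1$ and $k-1$ differ has index $j(l)$. Also $\sum_{i>j}2^{-2^i}\le\frac23\,2^{-2^j}$. It follows that

$$0<y_l:=-\log|x_l-x_k|=2^{j(l)}\log2+O(1).$$

Put $y_k=\infty$ and $g(v)=\phi(e^{-v})=1-(1+v)e^{-v}$. With $S=S_\mu(\alpha)$, the definition of $R$ can be rewritten as

$$R(\alpha)=\frac1S\Big(\frac1N\sum_lg(\alpha y_l)-\phi(S)\Big). \tag{8}$$

Suppose $\alpha$ and $1/N$ are small, and let $\eta=\alpha\log(1/\alpha)+1/N$. By (7), the mean of $\min(1,\alpha2^{j(l)})$ is $O(\eta)$. Hence $1-S=O(\eta)$ and $\phi(S)=O(\eta^2)$.

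Since $0\le g'(v)\le\min(1,v)$, replacing $y_l$ by $2^{j(l)}\log2$ changes the mean in (8) by $O(\alpha\eta)$. Apply (7) to the resulting mean, and add the terms with $j<0$, whose sum is $O(\alpha^2)$. Using (4), we obtain uniformly in $k$

$$\frac{R(\alpha)-D(\alpha)}\alpha=\Phi(\alpha)-\frac12+O\Big(\alpha\log^2\frac1\alpha+\frac1{N\alpha}\Big), \tag{9}$$

where

$$\Phi(\alpha)=\frac1\alpha\sum_{j\in\mathbb Z}2^{-j-1}g(\alpha2^j\log2).$$

The function $\Phi$ is continuous and satisfies $\Phi(2\alpha)=\Phi(\alpha)$. For $n\in\mathbb Z$ and $\omega=2\pi n/\log2$, unfolding the sum and integrating by parts gives

$$\int_0^1\Phi\Big(\frac{2^u}{\log2}\Big)e^{2\pi inu}\,du=\frac12\int_0^\infty g(v)\,v^{i\omega-2}\,dv=\frac{\Gamma(1+i\omega)}{2(1-i\omega)}.$$

This equals $1/2$ for $n=0$ and never vanishes. Thus $\Phi$ is nonconstant with mean $1/2$, and we can fix $a<a'<2a$ with $\Phi(a)<1/2<\Phi(a')$.

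Let $j_0$ be a large absolute constant. For $j_0\le j\le\log_2N-j_0$, equations (6) and (9) show that $\partial L/\partial\alpha$ is positive at $a2^{-j}$ and negative at $a'2^{-j}$. Each of the disjoint intervals $(a2^{-j},a'2^{-j})\subset(0,1)$ therefore contains a local maximum of $L(x_k,\cdot)$.

The $N$ observations are distinct, so Lemma 3 gives the stated count. The finitely many strict inequalities used here persist under small perturbations of the sample. ∎

For $A>0$ put

$$\kappa(N,A)=\min\big(\sqrt{NA},\,N/A\big).$$

**Lemma 5** For all $N\ge2$ and $A>0$, there is a sample for which $L(0,\cdot)$ has at least $c\,\kappa(N,A)-1$ local maxima in $(A,4A)$.

*Proof:* We use Corollary 4.2 of Gilboa and Peled, supra, with their parameter $\eta=1/2$:

> Suppose $\theta$ has a probability density on $[0,\pi]$ that is at least $W_0>0$ almost everywhere on $[\pi/(8d+4),\pi]$. Then for every integer $N\ge4d/W_0$ there are $\theta_1,\dots,\theta_N$, not necessarily distinct, such that $N^{-1}\sum_iP(\cos\theta_i)=EP(\cos\theta)$ for all polynomials $P$ of degree at most $d$.

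Let $n\ge1$ be an integer, $d=4n$ and $\tau=n/A$. Define $\theta$ by $e^{-Y/\tau}=\cos^2(\theta/2)$. With $t=-2\log\cos(\theta/2)$, the density of $\theta$ is

$$W=\tau h(\tau t)\tan(\theta/2)=\tau h(\tau t)\sqrt{e^t-1}.$$

Suppose $\theta\ge\pi/(8d+4)$. If $\tau t\le1$, then (5) gives $W\ge c\tau/n=c/A$. If $\tau t>1$, then (5) and $\sqrt{e^t-1}\ge t^2/5$ give $W\ge c/\tau=cA/n$.

The quadrature therefore exists when $N\ge C\max(nA,n^2/A)$. This allows $n=\lfloor c\,\kappa(N,A)\rfloor$. If that integer is zero, there is nothing to prove.

Take $x_i=\cos^{2\tau}(\theta_i/2)$. Then $S_0(j/\tau)=M(j/\tau)$ for $1\le j\le4n$. The $x_i$ are not all equal, because $\log M$ is strictly convex. By (2),

$$L(0,j/\tau)=-\log2\qquad(n\le j\le4n).$$

On each interval $[j/\tau,(j+2)/\tau]$ within $[A,4A]$, the function has the same value at both ends and at the midpoint. It therefore attains its maximum over that interval at an interior point. There are $\lfloor3n/2\rfloor\ge n$ such intervals with disjoint interiors. ∎

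### Many Roots Force the Flat Law

Fix a sample, a location $\mu$ and $A>0$. Let $k(\mu,A)$ be the number of roots at $\mu$ in $[A,4A]$. Define

$$d_i=\frac{|x_i-\mu|}{\max_l|x_l-\mu|},\qquad s(\alpha)=\frac1N\sum_id_i^\alpha,\qquad \lambda(\mu,A)=\log\frac{1+A}{s(4A)}.$$

The function $s$ is nonincreasing, with values in $[1/N,1]$.

**Lemma 6** Put $\delta=400\,(3/4)^{k(\mu,A)}e^{2\lambda(\mu,A)}$. If $\delta\le1$, there is $r>0$ such that

$$|r^{-\alpha}S_\mu(\alpha)-M(\alpha)|\le\delta\min(A,1/A)\qquad(A\le\alpha\le4A).$$

*Proof:* Write $k=k(\mu,A)$ and $u=\log s-\log M$. Then $R-D=\alpha u'-u$ and $(R-D)'=\alpha u''$. Since $\delta\le1$, there is a root $\alpha_0\in[A,4A]$.

By Rolle's theorem, $G=s^2u''$ has at least $k-1$ distinct zeros in $[A,4A]$. Moreover $G=Q-Vs^2$, where

$$Q(z)=s(z)s''(z)-s'(z)^2=\frac1{2N^2}\sum_{d_id_l>0}(\log d_i-\log d_l)^2(d_id_l)^z.$$

We next bound $G$ in a half-plane. We have $R(A/4)\ge0$ and $R(A/2)\le R(\alpha_0)=D(\alpha_0)\le2A$. By the mean value theorem, some $a\in(A/4,A/2)$ satisfies $K''(a)\le32/A$. For $\operatorname{Re}z>A/2$, the formula for $Q$ gives

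$$|Q(z)|\le Q(a)=s(a)^2K''(a)\le32/A.$$

With Lemma 1(a), this shows that $G$ is analytic and $|G|\le33/A$ in that half-plane.

Divide $G$ by the Blaschke factors $(z-\zeta)/(z+\zeta-A)$ belonging to $k-1$ of its zeros $\zeta\in[A,4A]$. The quotient obeys the same bound. Each factor has modulus at most $3/4$ on $[A,4A]$. Hence on that interval

$$|u''|\le\frac{33}A\Big(\frac34\Big)^{k-1}s(4A)^{-2}.$$

Because $\alpha_0$ is a root, the tangent to $u$ at $\alpha_0$ has the form $b\alpha$. Taylor's theorem now gives, on $[A,4A]$,

$$|u(\alpha)-b\alpha|\le198\,A\,(3/4)^ks(4A)^{-2}\le\tfrac12\delta\min(A,1/A).$$

Take $r=e^b\max_l|x_l-\mu|$, so that $r^{-\alpha}S_\mu=Me^{u-b\alpha}$. The claim follows from $M\le1$ and the inequality $|e^t-1|\le2|t|$ for $|t|\le1/2$. ∎

The next lemma is the Markov–Stieltjes construction, stated for an arbitrary polynomial.

**Lemma 7** Let $\ell$ be a real polynomial of degree at most $d$ with $\ell(\xi_0)=1$, where $\xi_0\in\mathbb R$. There is a real polynomial $P$ of degree at most $2d$ such that

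$$P\le\mathbf 1_{(\xi_0,\infty)}\le P+\ell^2\quad\text{on }\mathbb R.$$

*Proof:* Write $\ell(\xi)=\prod_j(1-c_j(\xi-\xi_0))$. Replacing each $c_j$ by its real part does not increase $|\ell|$ on $\mathbb R$, so we may assume that all zeros are real. Any admissible $P$ satisfies $|P|\le1+\ell^2$, so a limiting argument reduces us to simple zeros $t_1,\dots,t_d$, where $d$ is now the exact degree.

Define $P$ by the Hermite conditions

$$P(\xi_0)=0,\qquad P(t_j)=\mathbf 1_{t_j>\xi_0},\qquad P'(t_j)=0.$$

If no $t_j$ exceeds $\xi_0$, then $P=0$ and the first inequality holds. Otherwise $P$ has equal values at the two ends of $d-1$ of the $d$ gaps between the points $\xi_0,t_1,\dots,t_d$. Rolle's theorem supplies a zero of $P'$ in each of those gaps. Together with the $t_j$, these exhaust the zeros of $P'$, and all are simple.

Thus $P$ increases across the gap immediately to the right of $\xi_0$, and its local maxima are exactly the $t_j$. This gives $P\le\mathbf 1_{(\xi_0,\infty)}$.

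The polynomial $1-P-\ell^2$ satisfies the mirror-image Hermite conditions, so it is at most $\mathbf 1_{(-\infty,\xi_0)}$. This gives the second inequality. ∎

Let $F_\mu(\rho)$ be the fraction of observations with $|x_i-\mu|\le\rho$.

**Lemma 8** There is an absolute constant $C_0$ with the following property. If $n\ge1$ is an integer and

$$k(\mu,A)\ge C_0\big(n+\lambda(\mu,A)\big), \tag{10}$$

then for some $r>0$,

$$|F_\mu(re^{-y})-T(y)|\le\frac C{(1+y)^2}\sqrt{\frac y{nA}}\qquad\text{for }\ \frac1{nA}\le y\le\frac nA. \tag{11}$$

*Proof:* For large $C_0$, Lemma 6 applies with $\delta\le400(3/4)^{C_0n}$ and provides $r$. Put $\tau=2n/A$. Let $\nu$ be the empirical law of the numbers $(|x_i-\mu|/r)^{1/\tau}$, and let $H$ be the law of $e^{-Y/\tau}$. Their moments of orders $2n,\dots,8n$ differ by at most $\delta\min(A,1/A)$.

Fix $y$ in the stated range and put $\xi_0=e^{-y/\tau}>1/2$. The left side of (11) equals $|\nu(\xi_0,\infty)-H(\xi_0,\infty)|$.

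Parametrize $[0,1]$ by $\xi=\cos^2(\theta/2)$ with $0\le\theta\le\pi$, and set $v=n\theta$. Then $1-\xi\asymp(v/n)^2$. The values $\theta_0,v_0$ corresponding to $\xi_0$ satisfy

$$v_0^2\asymp nAy\ge1.$$

We construct a polynomial that peaks at $\xi_0$ and has a zero of order $n$ at the origin. Let

$$B(\xi)=\frac{\int_0^\xi(t(1-t))^{n-1}dt}{\int_0^1(t(1-t))^{n-1}dt},\qquad J(\theta)=\Big(\frac{\sin(n\theta/2)}{n\sin(\theta/2)}\Big)^4,$$

$$\ell(\xi)=\frac{B(\xi)}{B(\xi_0)}\cdot\frac{1-\xi}{1-\xi_0}\cdot\frac{J(\theta-\theta_0)+J(\theta+\theta_0)}{1+J(2\theta_0)}.$$

The last factor is an even trigonometric polynomial of degree at most $2n-2$, and hence a polynomial in $\xi$ of that degree. So $\deg\ell\le4n$, $\ell(\xi_0)=1$, and $\xi^n$ divides $\ell$.

The function $B$ is increasing on $[0,1]$ and convex on $[0,1/2]$, with $B(1/2)=1/2$. Hence $B(\xi_0)\ge1/2$ and $B^2\le2\xi$ on $[0,1]$. The distance from $\theta+\theta_0$ to $2\pi\mathbb Z$ is at least $|\theta-\theta_0|$, so the last factor of $\ell$ is at most $C(1+|v-v_0|)^{-4}$. Therefore

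$$\ell(\xi)^2\le C\,\xi\,(v/v_0)^4(1+|v-v_0|)^{-8}\qquad(0\le\xi\le1). \tag{12}$$

Since $v_0\ge c$, we have $v/v_0\le C(1+|v-v_0|)$. In particular, $\ell^2\le C$ on $[0,1]$.

From (5), $\log(1/\xi)\ge1-\xi$ and $|d\xi|\le Cn^{-2}v\,dv$, we get

$$\xi\,dH=\tau h\big(\tau\log(1/\xi)\big)\,|d\xi|\le C\min\Big(\frac v{nA},\frac{nA}{v^3}\Big)dv.$$

Integrating (12) against each of the two bounds gives

$$\int\ell^2dH\le C\min\Big(\frac{v_0}{nA},\frac{nA}{v_0^3}\Big)\le\frac C{(1+y)^2}\sqrt{\frac y{nA}}. \tag{13}$$

Take $P$ from Lemma 7. Near the origin $-\ell^2\le P\le0$, so both $P$ and $\ell^2$ are combinations of $\xi^{2n},\dots,\xi^{8n}$. Both are bounded by $C$ on $[0,1]$. Expansion in Chebyshev polynomials shows that the absolute values of their coefficients sum to at most $e^{Cn}$.

The inequalities of Lemma 7 hold on all of $\mathbb R$, so we may integrate them against both $\nu$ and $H$. This yields

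$$|\nu(\xi_0,\infty)-H(\xi_0,\infty)|\le\int\ell^2dH+e^{Cn}\delta\min(A,1/A).$$

Here $C$ does not depend on $C_0$. Choose $C_0$ so large that $e^{Cn}\delta\le n^{-2}$ for all $n\ge1$. The last term is then at most $\min(1/(nA),A/n^2)$. In the stated range of $y$, this is at most $\sqrt{y/(nA)}\,\min(1,y^{-2})$. Together with (13), this proves (11). ∎

We say that $\mu$ is *$n$-flat at scale $A$* when (10) holds. Let $n(\mu,A)$ be the number of positive integers $n$ for which it holds. By definition,

$$k(\mu,A)\le C_0\big(1+n(\mu,A)+\lambda(\mu,A)\big). \tag{14}$$

### Maximum Likelihood Estimation with Fixed Location

**Lemma 9** For every sample, every $\mu$ and every $A>0$, we have $n(\mu,A)\le C(1+\kappa(N,A))$.

*Proof:* Let $C_1$ be a large absolute constant. It suffices to consider an $n$-flat location with $n^2\ge2C_1$.

For $C_1/(nA)\le y\le n/(2A)$, let $\Delta$ be the supremum of $|F_\mu(re^{-t})-T(t)|$ over $t\in[y,2y]$. By (5), (11) and $nAy\ge C_1$,

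$$T(y)-T(2y)\ge cy(1+y)^{-2}>2\Delta.$$

So the step function $F_\mu(re^{-t})$ is not constant on $[y,2y]$. Its jumps are at least $1/N$, while $T$ is continuous. Hence $1/N\le2\Delta$.

Taking $y=C_1/(nA)$ and using (11) gives $1/N\le C/(nA)$. Taking $y=n/(2A)$ gives $1/N\le CA/n^2$. Thus $n\le C\kappa(N,A)$. ∎

**Theorem 2** Fix the location $\mu$, and let $N\ge2$.

(a) Every sample has at most $CN^{2/3}$ roots at $\mu$. For each $A>0$, at most $C(\kappa(N,A)+\log N)$ of them lie in $[A,4A]$.

(b) For each $A>0$, some sample gives at least $c\,\kappa(N,A)-1$ strict local maxima of $L(\mu,\cdot)$ in $[A,4A]$. In particular, some sample gives at least $cN^{2/3}-1$.

*Proof:* By Lemma 2 we need only consider $A\le2N$, and then $\lambda(\mu,A)\le C\log N$. The bound on $[A,4A]$ follows from (14) and Lemma 9.

With at most one exception, the roots lie in $O(\log N)$ intervals $[4^j,4^{j+1}]$. The numbers $\kappa(N,4^j)$ decrease geometrically on both sides of $4^j\approx N^{1/3}$, so their sum is $O(N^{2/3})$. The total number of roots is $O(N^{2/3}+\log^2N)$, which proves (a).

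Part (b) is Lemma 5 after a translation. Its last assertion is the case $A=N^{1/3}$. ∎

### Maximum Likelihood Estimation with Free Location

The next lemma shows that few observations can be flat at the same time.

**Lemma 10** Let $A\le1$ and $n\ge1$. At most $CN(A/n+1/n^2)$ distinct observed values are $n$-flat at scale $A$.

*Proof:* Let $C_2\ge2$ be a large absolute constant, and put

$$y_0=C_2\max\Big(1,\frac1{nA}\Big),\qquad y_1=\frac nA.$$

It suffices to prove the bound $CNy_0/y_1$. We may therefore assume that $y_1\ge2y_0$ and that some observed value is $n$-flat.

For an $n$-flat $\mu$, with its own $r$, (5) and (11) give

$$0.9\,T(y)\le F_\mu(re^{-y})\le1.1\,T(y),\qquad T(y+2)\ge0.9\,T(y)\qquad(y_0\le y\le y_1). \tag{15}$$

Indeed, the relative error in (11) is at most $C/\sqrt{nAy}$, and $T(y)-T(y+2)\le CT(y)/(1+y)$.

Set $p_0=0.9\,T(y_0+2)$ and $p_1=1.1\,T(y_1-2)$. These numbers do not depend on $\mu$, and $p_1/p_0\le Cy_0/y_1$. Also $p_1\ge1/N$, because $F_\mu\ge1/N$ at an observed value.

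We claim that for every $n$-flat $\mu$ and every $\rho>0$,

$$F_\mu(4\rho)>p_1\quad\text{and}\quad F_\mu(\rho)\le\tfrac12F_\mu(4\rho)\quad\Longrightarrow\quad F_\mu(\rho)\ge p_0. \tag{16}$$

To see this, write $4\rho=re^{-y}$, so that $\rho\ge re^{-y-2}$. The first hypothesis forces $y<y_1-2$. If also $y\ge y_0$, then (15) gives $F_\mu(\rho)\ge0.81\,T(y)>\frac12F_\mu(4\rho)$, contrary to the second hypothesis. Hence $y<y_0$, and $F_\mu(\rho)\ge F_\mu(re^{-y_0-2})\ge p_0$.

List the distinct $n$-flat observed values in increasing order. Starting with the first, retain every $d$-th one, where $d=\lfloor Np_1\rfloor+1\le2Np_1$.

Let $\mu\ne\mu'$ be retained values and put $\rho=|\mu-\mu'|/3$. Label them so that $F_\mu(\rho)\le F_{\mu'}(\rho)$. The closed interval between them contains more than $Np_1$ observations, so $F_\mu(4\rho)>p_1$. The intervals of radius $\rho$ about $\mu$ and $\mu'$ are disjoint and lie within distance $4\rho$ of $\mu$, so $F_\mu(\rho)\le\frac12F_\mu(4\rho)$. By (16), each of the two intervals contains at least the fraction $p_0$ of the sample.

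If at least two values were retained, surround each by the interval whose radius is one third of the distance to the nearest other retained value. These intervals are disjoint, and each contains at least the fraction $p_0$ of the sample. So at most $1/p_0$ values were retained, and this also holds if only one was. The original list has at most $d/p_0\le CNy_0/y_1$ members. ∎

**Theorem 3** Let $N\ge2$, and let all three parameters in (1) be estimated.

(a) For every sample, the likelihood has at most $CN\log N$ local maxima with $\alpha<1$. Each is strict and has $\alpha>2/N$.

(b) For the sample (3), and for all samples in a neighborhood of it, there are at least $N(\log_2N-C)$ such maxima.

*Proof:* Part (b) is Lemma 4. Strictness and the inequality $\alpha>2/N$ follow from Lemmas 2 and 3.

By the same lemmas, it remains to bound the sum of $k(\mu,A)$ over distinct observed values $\mu$ and over the $O(\log N)$ scales $A=4^{-j}$ with $j\ge1$ and $4A>2/N$. We estimate the terms on the right of (14) separately.

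By Lemma 9, $n(\mu,A)\le C\sqrt N$ at these scales. Lemma 10 then gives

$$\sum_\mu n(\mu,A)\le CN\sum_{n\le C\sqrt N}\Big(\frac An+\frac1{n^2}\Big)\le CN(A\log N+1).$$

The scales sum to less than one, so

$$\sum_A\sum_\mu n(\mu,A)\le CN\log N. \tag{17}$$

Next fix an observed value $\mu$ that has a root in $(0,1]$, and let $\alpha_*$ be the largest such root. Only scales $A\le\alpha_*$ contribute to the count. On $(0,\alpha_*]$ we have $R\le R(\alpha_*)=D(\alpha_*)\le1/2$, and

$$\Big(\frac{\log s}\alpha\Big)'=\frac R{\alpha^2}.$$

If $4A\le\alpha_*$, integrate from $4A$ to $\alpha_*$ and use $s(\alpha_*)\ge1/N$. The result is

$$-\log s(4A)\le\frac12+\frac{4A}{\alpha_*}\log N.$$

The same inequality holds for $4A>\alpha_*$, because $s\ge1/N$. Hence $\lambda(\mu,A)\le2+(4A/\alpha_*)\log N$. Summing the geometric series over our $O(\log N)$ scales gives

$$\sum_{A\le\alpha_*}\big(1+\lambda(\mu,A)\big)\le C\log N. \tag{18}$$

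There are at most $N$ choices of $\mu$. Inequalities (14), (17) and (18) complete the proof. ∎

### Conclusion

The rule of taking a local maximum with $\alpha>1/N$ excludes the divergence at $\alpha=0$. It excludes no local maximum, and it can leave order $N\log N$ of them in the range $\alpha<1$. Theorem 1 shows that uniqueness can also fail with unlimited data, even for a symmetric unimodal law of bounded support.

The counts are worst-case statements and do not describe typical speech data. The constants have not been optimized. In particular, the oscillation of $\Phi$ is very small, so the lower bound for (3) takes effect only for large $N$.

We have not determined the count for $\alpha>1$ with free location. For even $N$, apply Lemma 5 to $N/2$ points with $A=N^{1/3}$, and adjoin their negatives. Convexity and symmetry make $\mu=0$ optimal for every $\alpha>1$, so there are at least $cN^{2/3}-1$ local maxima in that range. We prove no matching upper bound there.

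What has been established is as follows:

**1.** There is a symmetric unimodal law on $[-1,1]$ whose best expected log-likelihood in the family (1) is the same for every $\alpha>0$.

**2.** With the location fixed and $\alpha>0$ unrestricted, the largest possible numbers of likelihood roots and of local maxima both have order $N^{2/3}$.

**3.** With all three parameters free, the largest possible number of local maxima with $\alpha<1$ has order $N\log N$, and the sample (3) attains this order.
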